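# Sequential Kernel Goodness-of-fit Testing: A First-Moment Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential kernel goodness-of-fit test of Zhou & Liu (2024) bets on a plug-in estimate of the Stein witness function. Their main theorem says that the test has level $\alpha$ and that its wealth grows under the alternative at an explicit, variance-sensitive exponential rate. We give a short proof with the same constant. A telescoping sum and a variance computation show that the log-wealth falls short of its target by $O(\sqrt t)$ in expectation. The log-wealth has bounded increments, so this already gives the almost sure statement. We invoke no concentration inequality, no law of large numbers and no external regret theorem. The same estimate identifies the exact growth rate.

## 1. Introduction

A goodness-of-fit test decides whether data come from a given model. The Kernel Stein Discrepancy (KSD) makes this possible for unnormalized models (Chwialkowski et al., 2016; Liu et al., 2016), and testing by betting (Shafer, 2021) lets the analyst monitor the data as they arrive. Zhou & Liu (2024) combine the two in their Sequential Kernel Goodness-of-fit Test (SKGT). This paper simplifies the proof of its main guarantee, their Theorem 2.5.

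**Problem Setup.** We observe i.i.d. points $Z_1,Z_2,\ldots\in\mathbb R^d$ with law $q$ and test
$$H_0:q=p\qquad\text{against}\qquad H_1:q\ne p,$$
where $p$ is the target. A test that rejects at a stopping time $\tau$ has level $\alpha\in(0,1)$ if $\mathbb P_{H_0}(\tau<\infty)\le\alpha$. It is consistent if $\mathbb P_{H_1}(\tau<\infty)=1$.

**Limitations of the Existing Proof.** The original argument imports a regret theorem and applies it to a bet chosen in hindsight. It must then find the almost sure limits of two empirical moments of dependent payoffs. This takes five lemmas:

1. Hoeffding-type concentration of a V-statistic.
2. Convergence of the norm of the empirical embedding.
3. Convergence of the witness.
4. Cesàro averaging.
5. Convergence of the two moments.

We fix the comparison bet in advance and take expectations before taking any limit. All we then need about the witness is its mean error, which is a variance computation. We pass to almost sure convergence once, for the wealth itself, where bounded increments make the step immediate. The regret bound and the separation property of the KSD, which the original proof cites, are each proved here in a few lines.

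### 1.1. Related Work

Betting on kernel witnesses is due to Shekhar & Ramdas (2023). The analysis of Zhou & Liu follows that of Podkopaev et al. (2023) for independence testing. The closest later analysis is by Martinez-Taboada & Ramdas (2025), who study a sequential KSD test with different payoffs and bets. They obtain convergence of the payoff averages from the strong law in Banach spaces. That theorem could replace steps 1–3 above, but it would move their work into a citation and leave the rest in place. Zhao (2026) gives a short argument from two regret bounds and the Hilbert-space strong law. Its exponent is $\mu^2/4$ in our notation, without the variance-sensitive improvement. Xu et al. (2026) compare leave-one-out payoffs with oracle payoffs through a uniform law of large numbers.

Our ingredients have precedents. Lemma B.1 is the potential argument of Hazan et al. (2007) and Cutkosky & Orabona (2018), written directly for a ratio of wealths. Comparison with a fixed strategy appears in Casgrain et al. (2024), Waudby-Smith et al. (2025) and Ramdas (2026). Second-moment bounds for empirical embeddings are standard (Gretton et al., 2012), and interpolation along a polynomial subsequence comes from classical proofs of the strong law. Proposition 2.3 follows the integration by parts of Chwialkowski et al. (2016). Our contribution is to reduce the growth theorem to the single first-moment estimate (6).

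## 2. Sequential Kernel Goodness-of-fit Testing

We first recall the test. As usual for the KSD, $p$ is a positive $C^1$ density and the kernel $k$ has continuous mixed derivatives $\partial_{x_j}\partial_{y_j}k$. Let $\mathcal G$ be the reproducing kernel Hilbert space (RKHS) of $k$. Unlabelled norms and inner products are those of $\mathcal G^d$, and $\mathcal F_t=\sigma(Z_1,\ldots,Z_t)$. The assumptions below are those of Zhou & Liu, except that we do not need $k\ge0$.

**Assumption 2.1.** The kernel is $C_0$-universal, that is, $\mathcal G$ is a dense subspace of $C_0(\mathbb R^d)$. For all $x$, we have $k(x,x)\le1$ and $\sum_j\partial_{x_j}\partial_{y_j}k(x,y)|_{y=x}\le1$.

**Assumption 2.2.** For all $x$, we have $\|\nabla\log p(x)\|_2\le1$.

**Kernel Stein Discrepancy.** Define
$$\xi_p(x,\cdot)=\nabla\log p(x)\,k(x,\cdot)+\nabla_xk(x,\cdot)\in\mathcal G^d,\qquad S_p(q)=\|\mathbb E_{Z\sim q}\,\xi_p(Z,\cdot)\|.$$
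By the assumptions and the reproducing property (Lemma B.3), each summand of $\xi_p$ has norm at most one. We write
$$Y_t=\tfrac12\xi_p(Z_t,\cdot),\qquad m=\mathbb EY_1,\qquad \mu=\|m\|=\tfrac12S_p(q),$$
so that $\|Y_t\|\le1$ and $\mu\le 1$.

**Proposition 2.3.** *Under Assumptions 2.1 and 2.2, $S_p(p)=0$. If $q\ne p$ has a density with an integrable weak gradient, then $S_p(q)>0$.*

**Payoff Function $f_t$.** The oracle and plug-in witnesses are
$$g^*=\frac m\mu,\qquad \hat g_t=\frac{\sum_{i<t}Y_i}{\|\sum_{i<t}Y_i\|},$$
with $\hat g_t=0$ when the sum vanishes. Their payoffs are $f^*(z)=\frac12\langle g^*,\xi_p(z,\cdot)\rangle$ and $f_t(z)=\frac12\langle\hat g_t,\xi_p(z,\cdot)\rangle$. Both take values in $[-1,1]$, and $\mathbb Ef^*(Z)=\mu$. We abbreviate $x_t=f_t(Z_t)=\langle\hat g_t,Y_t\rangle$.

**Betting Fraction $\lambda_t$.** Let $\Pi$ be the projection onto $I=[-\frac12,\frac12]$, and let $c=2/(2-\log3)\in(2,3)$. The Online Newton Step (ONS) starts from $\lambda_1=0$, $a_0=1$ and sets
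$$z_t=\frac{x_t}{1+\lambda_tx_t},\qquad a_t=a_{t-1}+z_t^2,\qquad\lambda_{t+1}=\Pi\Big(\lambda_t+\frac{cz_t}{a_t}\Big).\tag{1}$$
The wealth, defined for all $t\ge0$, and the rejection time are
$$\mathcal K_t=\prod_{i\le t}(1+\lambda_ix_i),\qquad\tau=\inf\{t\ge1:\mathcal K_t\ge1/\alpha\}.$$

**Theorem 2.4** (Zhou & Liu, 2024, Theorem 2.5). *Let Assumptions 2.1 and 2.2 hold.*

1. *Under $H_0$, we have $\mathbb P(\tau<\infty)\le\alpha$.*
2. *Under $H_1$, for every $q$ whose oracle payoff $f^*$ is defined (that is, $S_p(q)>0$), almost surely*
$$\liminf_{t\to\infty}\frac{\log\mathcal K_t}{t}\ \ge\ \frac{\mathbb E[f^*(Z)]}4\left(\frac{\mathbb E[f^*(Z)]}{\mathbb E[f^*(Z)^2]}\wedge1\right)>0.\tag{2}$$
*In particular, $\mathcal K_t\to\infty$ almost surely and $\mathbb P(\tau<\infty)=1$.*

*Proof sketch.* Under $H_0$ the wealth is a nonnegative martingale. Under $H_1$, compare it with a player who knows $g^*$ and bets a constant fraction. Learning the fraction costs $O(\log t)$ in log-wealth. Learning the witness costs at most $\|\hat g_i-g^*\|$ in round $i$, which has mean $O(i^{-1/2})$. The expected shortfall per round is therefore $O(t^{-1/2})$. This is summable along $t=n^3$, and bounded increments cover the times in between. Appendix B gives the complete proof. □

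*Remark 2.1.* We have made two points of the original statement explicit. Appendix A shows that both are necessary.

- Its proof uses $S_p(q)>0$ under $H_1$. This comes from a theorem of Chwialkowski et al. (2016), which assumes that $q$ has a differentiable density with $\mathbb E_q\|\nabla\log(p/q)\|_2^2<\infty$. Proposition 2.3 covers those alternatives, since $\int\|\nabla q\|_2\le1+\mathbb E_q\|\nabla\log(p/q)\|_2$.
- Recursion (1) is the ONS rule of Cutkosky & Orabona (2018), which Zhou & Liu adopt and whose regret bound they apply. Their displayed Algorithm 1 misprints two signs.

Zhou & Liu also consider the oracle rate $S^*=\max_{\lambda\in I}\mathbb E\log(1+\lambda f^*(Z))$. Our estimate shows that SKGT attains it exactly.

**Proposition 2.5.** *In the setting of Theorem 2.4(2), $\mathbb E|\log\mathcal K_t-tS^*|\le22\sqrt t/\mu$ for all $t\ge1$, and $t^{-1}\log\mathcal K_t\to S^*$ almost surely.*

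*Proof.* We use (5) and (6) from Appendix B.1. Since $\lambda_i$ is independent of $Z_i$, we have $\mathbb E\log(1+\lambda_if^*(Z_i))\le S^*$. Hence (5) and Lemma B.2 give $\mathbb E[\log\mathcal K_t-tS^*]\le4\sqrt t/\mu$. At a maximizing $\lambda$, (6) gives $\mathbb E(tS^*-\log\mathcal K_t)_+\le9\sqrt t/\mu$. The first claim follows from $|y|=y+2(-y)_+$. The argument after (6), applied to $|\log\mathcal K_t-tS^*|$, gives the second. □

## 3. Alternative Stein Discrepancies

The growth argument uses only that the $Y_t$ are i.i.d. in the unit ball of a separable Hilbert space and have nonzero mean. Zhou & Liu also build tests from the discrete Stein discrepancy of Yang et al. (2018) and the bounded-domain discrepancy of Xu (2022), and prove type-I error control for them. Take $Y_t$ to be the corresponding Stein feature, scaled to have norm at most one. Then (2) and Proposition 2.5 hold for these tests too, whenever the discrepancy is positive.

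## 4. Conclusion

The growth guarantee for SKGT follows from one bound on the expected shortfall of the log-wealth. Almost sure limits of the empirical discrepancy, the witness and the payoff moments are not needed. The bound holds at every finite time and also yields the exact growth rate.

## A. Conventions in the Statement

This appendix justifies Remark 2.1. The proof of Theorem 2.4 does not use it.

### A.1. Failure of Consistency without a Witness

Let $d=1$, and let $\mathcal H$ be the RKHS of the $C_0$-universal kernel $k_0(x,y)=e^{-(x-y)^2/2}$. The unit vector $\psi(x)=xe^{-x^2/2}$ represents the functional $g\mapsto g'(0)$ on $\mathcal H$. Thus $\mathcal G=\{g\in\mathcal H:g'(0)=0\}$ has kernel
$$k(x,y)=k_0(x,y)-\psi(x)\psi(y)=e^{-(x^2+y^2)/2}(e^{xy}-xy)>0,$$
which satisfies both bounds in Assumption 2.1.

The functional is discontinuous in the supremum norm. Otherwise $\psi=k_0(0,\cdot)*\nu$ for a finite signed measure $\nu$, whose bounded Fourier transform would satisfy $|\hat\nu(\omega)|=|\omega|$. Its null space $\mathcal G$ is therefore dense, so $k$ is $C_0$-universal.

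Take $p(x)\propto(1+x^2)^{-1}$, which satisfies Assumption 2.2, and let $q$ be the point mass at $0$. Then $\xi_p(0,\cdot)=0$. Although $q\ne p$, the payoff $f^*$ is undefined and $\mathcal K_t\equiv1$.

### A.2. Failure of Growth with the Misprinted Signs

The printed rule is $z_t=x_t/(1-\lambda_tx_t)$ and $\lambda_{t+1}=\Pi(cz_t/a_t-\lambda_t)$. Since $\sum_tz_t^2/a_t^2\le\sum_t(a_{t-1}^{-1}-a_t^{-1})\le1$, it gives $|\lambda_{t+1}+\lambda_t|\le c|z_t|/a_t\to0$. Hence $t^{-1}\sum_{i\le t}\lambda_i\to0$ on every path. By $\log(1+y)\le y$, Lemma B.2 and bounded convergence,
$$\mathbb E\log\mathcal K_t\le\mu\,\mathbb E\sum_{i\le t}\lambda_i+\frac{4\sqrt t}\mu=o(t).$$
As $t^{-1}\log\mathcal K_t$ is bounded, Fatou's lemma rules out (2) for this rule.

## B. Proofs

### B.1. Proofs for Section 2

**Proof of Proposition 2.3.** Let $q$ be a density with integrable weak gradient. This includes $q=p$, because $\|\nabla p\|_2\le p$. Each $g\in\mathcal G$ is bounded and has bounded gradient, by Assumption 2.1 and Lemma B.3. So $gq$ and $\nabla(gq)$ are integrable, which implies $\int\nabla(gq)=0$. Therefore
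$$2\big(\langle g,m_j\rangle_{\mathcal G}\big)_{j\le d}=\int(g\nabla\log p+\nabla g)\,q=-\int g\,w,$$
where $w=\nabla q-q\nabla\log p=p\,\nabla(q/p)$ is integrable. Since $\mathcal G$ is dense in $C_0(\mathbb R^d)$, we have $m=0$ exactly when $w=0$ almost everywhere. This means that $q/p$ is constant, that is, $q=p$. □

**Proof of Theorem 2.4.**

1. Under $H_0$, Proposition 2.3 gives $\mathbb E[x_t\mid\mathcal F_{t-1}]=\langle\hat g_t,m\rangle=0$. As $\lambda_t$ is predictable, $\mathcal K_t$ is a nonnegative martingale. Following Ville (1939), we get $1=\mathbb E\mathcal K_{\tau\wedge t}\ge\mathbb P(\tau\le t)/\alpha$. Let $t\to\infty$.

2. For a deterministic $\lambda\in I$, put
$$X_i=\log(1+\lambda f^*(Z_i)),\qquad\gamma=\mathbb EX_1.$$
It suffices to prove that, for each such $\lambda$,
$$\liminf_{t\to\infty}t^{-1}\log\mathcal K_t\ge\gamma\quad\text{almost surely}.\tag{3}$$
Indeed, let $v=\mathbb E[f^*(Z)^2]\ge\mu^2>0$ and choose $\lambda=\frac12(\frac\mu v\wedge1)$, so that $\lambda v\le\mu/2$. Since $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$,
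$$\gamma\ge\lambda\mu-\lambda^2v\ge\frac{\lambda\mu}2=\frac\mu4\Big(\frac\mu v\wedge1\Big),\tag{4}$$
which is the rate in (2).

   For every $\lambda\in I$, the map $x\mapsto\log(1+\lambda x)$ on $[-1,1]$ is 1-Lipschitz and at most one in absolute value. Thus
$$\big|\log(1+\lambda x_i)-\log(1+\lambda f^*(Z_i))\big|\le|\langle\hat g_i-g^*,Y_i\rangle|\le\|\hat g_i-g^*\|.\tag{5}$$
By (5) and Lemma B.1, the shortfall $D_t=(t\gamma-\log\mathcal K_t)_+$ satisfies
$$D_t\le\Big|\sum_{i\le t}(X_i-\gamma)\Big|+\sum_{i\le t}\|\hat g_i-g^*\|+2\log(1+4t).$$
The first term has mean at most $\sqrt t$, because the $X_i$ are i.i.d. with variance at most one. The second has mean at most $4\sqrt t/\mu$, by Lemma B.2. The third is at most $4\sqrt t$, because $\log(1+y)\le\sqrt y$ for $y\ge0$. As $\mu\le1$,
$$\boxed{\ \mathbb ED_t\le9\sqrt t/\mu.\ }\tag{6}$$

   By (6), the series $\sum_nD_{n^3}/n^3$ has finite mean, so its terms tend to zero almost surely. Also $|D_{t+1}-D_t|\le2$. For $n^3\le t<(n+1)^3$, we therefore have
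$$\frac{D_t}t\le\frac{D_{n^3}}{n^3}+2\,\frac{(n+1)^3-n^3}{n^3}\longrightarrow0\quad\text{almost surely}.$$
This proves (3). □

### B.2. Supporting Lemmas

**Lemma B.1** (Cost of learning the bet). *For any $x_1,x_2,\ldots\in[-1,1]$, any $\lambda\in I$ and any $t\ge1$, rule (1) gives*
$$\sum_{i\le t}\log(1+\lambda x_i)-\log\mathcal K_t\le2\log(1+4t).$$

*Proof.* Put $u_i=(\lambda-\lambda_i)z_i$. Then
$$1+u_i=\frac{1+\lambda x_i}{1+\lambda_ix_i}\in[\tfrac13,3],$$
so the quantity to bound is $\sum_{i\le t}\log(1+u_i)$. For $-1<u\le2$,
$$u-\log(1+u)=u^2\int_0^1\frac{s\,ds}{1+su}\ge u^2\int_0^1\frac{s\,ds}{1+2s}=\frac{u^2}{2c}.\tag{7}$$
Projection onto $I$ does not increase the distance to $\lambda$, so
$$\begin{aligned}
a_i(\lambda_{i+1}-\lambda)^2&\le a_i\big(\lambda_i-\lambda+cz_i/a_i\big)^2\\
&=a_{i-1}(\lambda_i-\lambda)^2+u_i^2-2cu_i+c^2(1-a_{i-1}/a_i)\\
&\le a_{i-1}(\lambda_i-\lambda)^2-2c\log(1+u_i)+c^2\log(a_i/a_{i-1}).
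\end{aligned}$$
The last line uses (7) and $1-1/y\le\log y$. Summing over $i\le t$ gives
$$2c\sum_{i\le t}\log(1+u_i)\le\lambda^2+c^2\log a_t.$$
Since $|z_i|\le2$, we have $a_t\le1+4t$. With $2<c<3$, the sum is at most $\frac1{16}+\frac32\log(1+4t)\le2\log(1+4t)$. □

**Lemma B.2** (Cost of learning the witness). *If $\mu>0$, then $\mathbb E\|\hat g_t-g^*\|\le2/(\mu\sqrt t)$ for all $t\ge1$.*

*Proof.* Let $T=\sum_{i<t}Y_i$. The vectors $Y_i-m$ are independent and centered, so
$$\mathbb E\|T-tm\|^2=(t-1)\big(\mathbb E\|Y_1\|^2-\mu^2\big)+\mu^2\le t.$$
Since $T=\|T\|\,\hat g_t$ and $tm=t\mu g^*$,
$$t\mu\,(\hat g_t-g^*)=\big(\|tm\|-\|T\|\big)\hat g_t+(T-tm).$$
The right side has norm at most $2\|T-tm\|$, whose mean is at most $2\sqrt t$. □

### B.3. Auxiliary Results

The following textbook fact underlies the definition of the KSD.

**Lemma B.3** (Steinwart & Christmann, 2008, Lemma 4.34). *If $\partial_{x_j}\partial_{y_j}k$ exists and is continuous, then $x\mapsto k(x,\cdot)\in\mathcal G$ has a continuous $j$-th partial derivative, and*
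$$\|\partial_{x_j}k(x,\cdot)\|_{\mathcal G}^2=\partial_{x_j}\partial_{y_j}k(x,y)\big|_{y=x}.$$
*Consequently, $\partial_jg(x)=\langle g,\partial_{x_j}k(x,\cdot)\rangle_{\mathcal G}$ for every $g\in\mathcal G$.*
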